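\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,booktabs,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\M{\mathcal{M}}
\def\X{\mathcal{X}}
\def\ii{\mathrm{i}}
\def\HS{\mathrm{HS}}
\def\Err{\operatorname{Err}}
\def\MMD{\mathrm{MMD}}
\def\hK{\widehat{K}}
\def\hF{\widehat{F}}
\newcommand{\mom}[1]{\left\|#1\right\|_{(\ell)}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}\ \ }

\begin{document}

\begin{center}
{\LARGE FastMMD with Structured Frequencies:\\[4pt] Uniform Convergence at a Nearly Optimal Rate}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}
FastMMD (Zhao and Meng, 2015) approximates the maximum mean discrepancy (MMD) with $L$ random frequencies. We ask what it costs to obtain error $\epsilon$ in the MMD simultaneously for all samples from a compact subset of $\R^d$. Up to logarithms, existing analyses require time $d^2/\epsilon^2$ per point with independent frequencies, or $d/\epsilon^4$ with Hadamard-structured ones. We reduce this to $d/\epsilon^2$. For the Gaussian kernel on a set whose diameter is a fixed multiple of the bandwidth, we prove that the unmodified Fastfood version of FastMMD has uniform error $(d/L)^{1/2-o(1)}$, up to logarithms. The best exponent previously known for such features was $1/4$. We then replace each frequency by a normalized sum of logarithmically many Fastfood frequencies. This variant takes time $O(L\log L)$ per point and has uniform error $\sqrt{d/L}$ times a polylogarithmic factor, for every diameter and every Gaussian scale mixture kernel. No Euclidean sketch can improve on this by more than that factor. Both the biased and the unbiased estimates are covered.

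\section{Introduction}

The two-sample problem asks whether two collections of points come from the same distribution. The maximum mean discrepancy (MMD) measures their difference by the distance between kernel mean embeddings (Gretton et al., 2012). Its exact evaluation is quadratic in the sample size. FastMMD (Zhao and Meng, 2015) instead summarizes each sample by $L$ random Fourier features (Rahimi and Recht, 2007). One point costs $O(Ld)$ operations with independent frequencies, and $O(L\log d)$ with the Fastfood frequencies of Le et al.\ (2013).

The main guarantees of Zhao and Meng, their Theorems~3 and~4, are uniform over all samples in a compact set $\M$. Uniformity is needed whenever the samples may depend on the frequencies, for example when one sample is optimized to match the summary of another. Both theorems are deduced from a bound on the largest kernel error. Such bounds have since been sharpened for independent frequencies (Sriperumbudur and Szab\'o, 2015; Sutherland and Schneider, 2015) and for data on manifolds (Dutta and Dutta, 2026). For randomized Hadamard transforms, Cherapanamjeri and Nelson (2022) proved a uniform kernel error of order $\sqrt{d/L}$, up to logarithms and a factor linear in the diameter. Theirs is the closest earlier result. Other recent analyses of Fastfood are given by Wagner (2026) and Mahabadi et al.\ (2026).

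A kernel bound controls the \emph{squared} MMD. Taking the square root turns $\sqrt{d/L}$ into $(d/L)^{1/4}$, and this loss occurs when the two samples are close, which is the case of interest. For independent frequencies it can be avoided by the restricted isometry techniques of compressed sensing (Rudelson and Vershynin, 2008; Brugiapaglia et al., 2021). Related bounds for mixture models appear in compressive learning (Gribonval et al., 2021), where the extension to structured frequencies was left open by Belhadji and Gribonval (2024).

The obstacle is that the $d$ frequencies of a Fastfood block are built from one Gaussian vector. Symmetrization over frequencies is therefore unavailable, while symmetrization over blocks loses a factor $d$ and with it the speedup. This paper makes three contributions.

1. We prove that FastMMD-Fastfood, unchanged, has uniform MMD error $(d/L)^{1/2-o(1)}$ up to logarithms, when the diameter is a fixed multiple of the Gaussian bandwidth.

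2. We introduce \emph{FastMMD-Sum}, which takes $O(L\log L)$ time per point. Its uniform error is $\sqrt{d/L}$ up to a factor polylogarithmic in $L$ and the diameter. It applies to the Gaussian, Laplacian, Mat\'ern and rational quadratic kernels.

3. We give a proof method that does not need independent rows. An exact decoupling identity bounds the error at one bandwidth by the square root of the error at another, and this recursion can be solved.

\section{Efficient MMD with Structured Frequencies}

We first fix notation and describe the two methods, and then state their guarantees. The letter $C$ denotes absolute constants, and $|x|$ is the Euclidean norm on $\R^d$.

\subsection{Overview of MMD}

By a kernel we mean a function $F(z)=\E e^{\ii\omega\cdot z}$, where $\omega$ is a random vector in $\R^d$. Products of kernels are kernels.

\head{Definition 1}\emph{For a finitely supported complex measure $\nu=\sum_x a_x\delta_x$, put $\|\nu\|_1=\sum_x|a_x|$ and
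\[
\|\nu\|_F^2=\sum_{x,y}a_x\overline{a_y}\,F(x-y)=\E\Big|\sum_x a_xe^{\ii\omega\cdot x}\Big|^2 .
\]
The uniform error between kernels $\hF$ and $F$ on $\M$ is
\[
\Err_\M(\hF,F)=\sup\Big\{\big|\|\nu\|_{\hF}-\|\nu\|_F\big| :\ \operatorname{supp}\nu\subset\M,\ \|\nu\|_1\le1\Big\}.
\]
We write $\Err_r$ when $\M$ is the ball of radius $r$ about the origin.}
\medskip

The seminorm $\|\nu\|_F$ is translation invariant and at most $\|\nu\|_1$. Hence $\Err\le1$, and the center of the ball is irrelevant.

Let $\nu_1,\nu_2$ be the empirical measures of two samples of sizes $n_1,n_2$. The biased and unbiased estimates for a real kernel $K$ are
\begin{equation}\label{eq:mmd}
\MMD_{\rm b}=\|\nu_1-\nu_2\|_K,\qquad
\MMD_{\rm u}^2=\MMD_{\rm b}^2+\sum_{c=1}^2\frac{\|\nu_c\|_K^2-1}{n_c-1}.
\end{equation}
Given frequencies $\omega_1,\dots,\omega_L$, FastMMD evaluates the same expressions with $K$ replaced by $\hF(z)=\frac1L\sum_ke^{\ii\omega_k\cdot z}$. We call its outputs $\widehat{\MMD}_{\rm b}$ and $\widehat{\MMD}{}_{\rm u}^2$.

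\subsection{Structured Approximation of MMD}

Pad the data with zeros so that $d$ is a power of two, and let $L=md$. Let $H$ be the $d\times d$ Walsh--Hadamard matrix with entries $\pm1$. For each block $b\le m$, draw independently a diagonal matrix $B_b$ of random signs, a random permutation matrix $\Pi_b$, and a standard Gaussian vector $g_b\in\R^d$. Put
\[
U_b=d^{-1/2}\Pi_bHB_b,\qquad V_b=H\operatorname{diag}(g_b)\,U_b .
\]
For $k=(b,i)$, the \emph{base frequency} $v_k$ is row $i$ of $V_b$. Since $U_b$ is orthogonal, $v_k$ is standard Gaussian given $U_b$, and $|v_k|=|g_b|$.

\emph{FastMMD-Fastfood} treats the Gaussian kernel $K(z)=e^{-|z|^2/(2\sigma^2)}$. It uses
\begin{equation}\label{eq:ff}
\omega_k=\frac{R_k}{\sigma}\,\frac{v_k}{|g_b|},
\end{equation}
where the $R_k$ are independent $\chi_d$ variables. This is the construction of Le et al.\ (2013), including its row rescaling.

\emph{FastMMD-Sum} treats any kernel $K(z)=\E e^{-\tau^2|z|^2/2}$ with a random scale $\tau\ge0$. These are the radial kernels that are positive definite in every dimension (Schoenberg, 1938). It uses
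\begin{equation}\label{eq:sum}
\omega_k=\frac{\tau_k}{\sqrt Q}\sum_{q=1}^Qv_{J(k,q)},\qquad Q=\lceil8\log(em)\rceil .
\end{equation}
Here the $\tau_k$ are independent copies of $\tau$, and the $J(k,q)$ are independent uniform indices in $\{1,\dots,L\}$. Following a Hadamard transform by a sparse random matrix is an idea of Ailon and Chazelle (2009). Algorithm~\ref{alg} summarizes the method.

\begin{algorithm}[ht]
\caption{FastMMD-Sum}\label{alg}
\textbf{Input:} Samples $X_1,X_2$; the law of $\tau$; the number of blocks $m$.\\
\textbf{Output:} $\widehat{\MMD}_{\rm b}$ and $\widehat{\MMD}{}_{\rm u}^2$.
\begin{algorithmic}[1]
\STATE Draw all $B_b,\Pi_b,g_b,\tau_k$ and $J(k,q)$.
\FOR{each sample point $x$}
\STATE Compute $V_1x,\dots,V_mx$ by fast Walsh--Hadamard transforms.
\STATE Form the numbers $\omega_k\cdot x$ by \eqref{eq:sum}, and set $z(x)=L^{-1/2}(e^{\ii\omega_k\cdot x})_{k\le L}$.
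\ENDFOR
\STATE Let $z_c$ be the mean of $z(x)$ over $X_c$.
\STATE Return $\|z_1-z_2\|$ and $\|z_1-z_2\|^2+\sum_c(\|z_c\|^2-1)/(n_c-1)$.
\end{algorithmic}
\end{algorithm}

\subsection{Computational Complexity}

Step~3 costs $O(L\log d)$ and step~4 costs $O(LQ)$. Hence $N$ points are processed in time $O(NL\log L)$, in one pass. Table~\ref{tab} compares the costs that the available guarantees imply.

\begin{table}[ht]
\centering\small
\caption{Cost of error $\epsilon$ in $\MMD_{\rm b}$ for all samples in a set of diameter $D\ge\sigma$, with the Gaussian kernel. Logarithmic factors are omitted.}\label{tab}
\medskip
\begin{tabular}{llcc}
\toprule
Frequencies & Analysis & $L$ & Time per point\\
\midrule
independent & uniform kernel bounds & $d\epsilon^{-4}$ & $d^2\epsilon^{-4}$\\
independent & restricted isometry & $d\epsilon^{-2}$ & $d^2\epsilon^{-2}$\\
Hadamard & Cherapanamjeri and Nelson & $d\epsilon^{-4}D^2/\sigma^2$ & $d\epsilon^{-4}D^2/\sigma^2$\\
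\midrule
Fastfood & Theorem 1, $D/\sigma$ fixed & $d\epsilon^{-2-o(1)}$ & $d\epsilon^{-2-o(1)}$\\
summed Fastfood & Theorem 2, any $D$ & $d\epsilon^{-2}$ & $d\epsilon^{-2}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Approximation Guarantees}

Let $\M\subset\R^d$ be compact with diameter $D$, and let $0<\delta<1$.

\head{Theorem 1 (Uniform Convergence of \emph{FastMMD-Fastfood})}\emph{Let $K$ be the Gaussian kernel with bandwidth $\sigma$, and use the frequencies \eqref{eq:ff}. For $0<\theta\le1/2$, put
\[
\ell=\log\frac{10L}{\delta},\qquad
\eta=\ell^{C}\exp\Big(C\,12^{1/\theta}\frac{D^2}{\sigma^2}\Big)\Big(\frac dL\Big)^{1/2-\theta}.
\]
With probability at least $1-\delta$ we have $\Err_\M(\hF,K)\le\eta/2$. On this event, all pairs of samples in $\M$, of all sizes, satisfy
\begin{align}
\big|\widehat{\MMD}_{\rm b}-\MMD_{\rm b}\big|&\le\eta,\label{eq:b}\\
\big|\widehat{\MMD}{}_{\rm u}^2-\MMD_{\rm u}^2\big|&\le2\eta\Big(\MMD_{\rm b}+\frac1{n-1}\Big)+\eta^2,\label{eq:u}
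\end{align}
where $n=\min(n_1,n_2)\ge2$ in \eqref{eq:u}.}

\head{Theorem 2 (Uniform Convergence of \emph{FastMMD-Sum})}\emph{Let $K(z)=\E e^{-\tau^2|z|^2/2}$, and use the frequencies \eqref{eq:sum}. Choose $T>0$ with $\Pr[\tau>T]\le d/L$, and put
\[
\ell=\log\frac{10L(1+TD)}{\delta},\qquad \eta=\ell^{C}\sqrt{\frac dL}.
\]
With probability at least $1-\delta$ we have $\Err_\M(\hF,K)\le\eta/2$, and \eqref{eq:b} and \eqref{eq:u} hold for all pairs of samples in $\M$.}
\medskip

The proofs are in Appendices A.1--A.5. For fixed $D/\sigma$ and large $m$, choosing $12^{1/\theta}=\sqrt{\log m}$ in Theorem~1 gives $\eta=\ell^Cm^{-1/2+O(1/\log\log m)}$. The exponent $1/2$ cannot be exceeded even for one pair of points, by the central limit theorem over blocks.

Theorem~2 needs no moment of the spectral measure. One may take $T=1/\sigma$ for the Gaussian kernel. For the Laplacian kernel $e^{-|z|/\sigma}$ we have $\tau=1/(\sigma|Z|)$ with $Z$ standard normal, and $T=m/\sigma$ works. Theorem~3 of Zhao and Meng does not apply to this kernel, whose spectral measure has infinite second moment.

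Theorem~4 of Zhao and Meng concerns one block. Its proof assumes a range of parameters in which the probability bound exceeds one, and one block cannot suffice on a full-dimensional ball. To see this, take $\sigma=1$ and $x=U_1^\top e_j$, where $j$ indexes the entry of $g_1$ of least modulus. As $d\to\infty$, the approximate MMD between $\delta_0$ and $\delta_x$ tends to zero in probability, while the exact MMD is a positive constant.

A standard packing argument, of the kind used by Do Ba et al.\ (2010), shows that Theorem~2 is optimal up to its logarithmic factor. It is given in Appendix~A.6.

\head{Claim 3}\emph{Let $K(z)=e^{-|z|^2/2}$, $0<\epsilon\le1/4$ and $n=\lfloor1/(16\epsilon^2)\rfloor$. Let $\M$ be a ball of radius $8n\sqrt{2\log(4n)}$. Suppose that a map from $n$-point samples in $\M$ to $\mathbb{C}^L$ reproduces $\MMD_{\rm b}$ as Euclidean distance with error at most $\epsilon$. Then $L\ge dn/14$.}

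\section{Decoupling and Localization}

This section presents the three devices behind the theorems. Fix the matrices $U_b$, so that each $v_k=v_k(g)$ is a linear function of the standard Gaussian vector $g=(g_1,\dots,g_m)\in\R^L$. Put
\[
K_t(z)=e^{-t|z|^2/2},\qquad \hK_t(z)=\frac1L\sum_ke^{\ii\sqrt t\,v_k\cdot z}.
\]
For $0<t\le s$ we regard $K_{s-t}\hK_t$ as an estimate of $K_s$ in which only one factor is sampled.

\subsection{An Exact Decoupling}

Rotating a pair of Gaussian vectors is a classical way to decouple a Gaussian chaos (see de la Pe\~na and Gin\'e, 1999). For Fourier features it gives an identity.

\head{Claim 4}\emph{Let $\tilde g$ be an independent copy of $g$. Put $g'=(g+\tilde g)/\sqrt2$ and $g''=(g-\tilde g)/\sqrt2$, which are independent standard Gaussian vectors. Let
$\psi_x(g)=L^{-1/2}e^{t|x|^2}(e^{\ii\sqrt{2t}\,v_k(g)\cdot x})_{k\le L}$. Then
\[
(K_{s-t}\hK_t)(x-y)=K_s(x-y)\,\E_{\tilde g}\big\langle\psi_x(g'),\psi_y(g'')\big\rangle .
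\]}

\noindent{\bf Proof:} By linearity,
\[
\sqrt{2t}\,\big(v_k(g')\cdot x-v_k(g'')\cdot y\big)=\sqrt t\,v_k(g)\cdot(x-y)+\sqrt t\,v_k(\tilde g)\cdot(x+y).
\]
The expectation therefore equals $e^{t|x|^2+t|y|^2-t|x+y|^2/2}\,\hK_t(x-y)$. By the parallelogram law this is $\hK_t(x-y)/K_t(x-y)$. \qed
\medskip

In Appendix~A.3 we linearize the two factors separately. The resulting Gaussian chaos is controlled by a derivative, whose norm is again an approximate MMD, now with parameters $(s+2t,2t)$. This gives the recursion. Its loss is $m^{o(1)}$ when $t=s$ and the radius is fixed. The loss is only polylogarithmic when $t/s$ is of order $1/\log m$.

\subsection{From a Ball to the Whole Space}

An exact Gaussian factor removes the dependence on the diameter.

\head{Claim 5}\emph{For any kernels $\hF,F$ and any $r>0$,
\[
\Err_{\R^d}(K_{1/2}\hF,K_{1/2}F)\le\Err_r(\hF,F)+2e^{-r^2/8}.
\]}

\noindent{\bf Proof:} Let $\varphi(x)=\pi^{-d/4}e^{-|x|^2/2}$, so that $K_{1/2}(x-y)=\int\varphi(x-c)\varphi(y-c)\,dc$. Given $\nu\ne0$ with $\|\nu\|_1\le1$, put $\nu_c=\varphi(\cdot-c)\nu$. Then $\int\|\nu_c\|_1^2\,dc\le1$ and
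\[
\|\nu\|_{K_{1/2}F}^2=\int\|\nu_c\|_F^2\,dc,
\]
and likewise for $\hF$. Let $o_c$ be the minimum, over atoms $x$ of $\nu$, of the mass of $|\nu_c|$ outside the ball of radius $r$ about $x$. Splitting $\nu_c$ along a minimizing ball gives
\[
\big|\|\nu_c\|_{\hF}-\|\nu_c\|_F\big|\le\Err_r(\hF,F)\,\|\nu_c\|_1+2o_c .
\]
A minimum is at most an average, so
\[
o_c^2\le o_c\|\nu_c\|_1\le\sum_{|x-y|>r}|a_xa_y|\,\varphi(x-c)\varphi(y-c).
\]
Hence $\int o_c^2\,dc\le e^{-r^2/4}$. The triangle inequality in $L^2(dc)$ finishes the proof. \qed

\subsection{The Effect of Summation}

Let $t=1/Q$. Given the base frequencies, the vector $Q^{-1/2}\sum_qv_{J(k,q)}$ has kernel $\hK_t^Q$. Taylor's formula for the $Q$th power, along the segment from $K_t(z)$ to $\hK_t(z)$, gives
\begin{equation}\label{eq:taylor}
\begin{gathered}
\hK_t^Q-K_1=Q\,(K_{1-t}\hK_t-K_1)+\mathcal R,\\
|\mathcal R|\le\tfrac12Q^2\,|\hK_t-K_t|^2\max(|\hK_t|,K_t)^{Q-2}.
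\end{gathered}
\end{equation}
The first-order term has small $t$ and contains an exact Gaussian factor, so both previous devices apply to it. The remainder is quadratic in the kernel error at short range and exponentially small in $Q$ at long range. A kernel bound therefore suffices for it.

\section{Conclusions}

Structured frequencies preserve the MMD of all samples at the rate $\sqrt{d/L}$, up to logarithms, in time nearly linear in $L$. For unmodified Fastfood we obtained the optimal exponent, but with a factor exponential in $D^2/\sigma^2$. Whether that factor can be removed without the summation step remains open. We have not optimized the powers of $\ell$ and report no experiments. The theorems also give relative error for every $\nu$ with $\|\nu\|_K\gg\eta\|\nu\|_1$. This excludes differences of nearly coincident mixtures, so it answers only part of the question of Belhadji and Gribonval (2024).

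\section*{Appendix}

\subsection*{A.1 From the uniform error to the biased and unbiased estimates}

Suppose $\Err_\M(\hF,K)\le\eta/2$. Since $\|\nu_1-\nu_2\|_1\le2$, we get \eqref{eq:b}. The squared biased estimates then differ by at most $2\eta\,\MMD_{\rm b}+\eta^2$. The numbers $\|\nu_c\|_{\hF}$ and $\|\nu_c\|_K$ lie in $[0,1]$ and differ by at most $\eta/2$, so their squares differ by at most $\eta$. Substitution in \eqref{eq:mmd} gives \eqref{eq:u}. It remains to bound $\Err_\M$.

\subsection*{A.2 Preliminaries for the Proofs of Theorem 1 and Theorem 2}

Throughout, $\ell\ge\log(10L)>2$, and $\mom{Y}=(\E|Y|^\ell)^{1/\ell}$. By Markov's inequality, $|Y|\le e\mom Y$ with probability at least $1-e^{-\ell}$. We write $a\preceq b$ for $a\le\ell^Cb$, which absorbs absolute constants. In particular $\mom{\|g\|_\infty}\preceq1$.

A subset of a ball of radius $r$ has a net of mesh $\epsilon$ with at most $(1+2r/\epsilon)^d$ points. Every net in $\R^d$ used below has at most $e^{6d\ell}$ points. For a linear map, $\|\cdot\|$ is the operator norm and $\|\cdot\|_\HS$ is the Hilbert--Schmidt norm. Besides Gaussian concentration and symmetrization, we use three published results.

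(F1) \emph{Krahmer et al.\ (2014, Theorem 3.1), combined with Dudley's bound on $\gamma_2$.} Let $\mathcal A$ be a finite set of matrices with $\|A\|\le\beta$ and $\|A\|_\HS\le h$. Let $\gamma=\int_0^\infty\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon$, where $\mathcal N$ is its covering number in operator norm. For a standard Gaussian or Rademacher vector $\xi$, the variable $Z=\max_{A}\big|\|A\xi\|^2-\|A\|_\HS^2\big|$ satisfies
\[
\Pr\big[Z\ge C(\gamma^2+\gamma h+\beta h)+x\big]\le2\exp\Big(-\frac1C\min\Big\{\frac{x^2}{\beta^2(\gamma+h)^2},\frac x{\beta^2}\Big\}\Big).
\]

(F2) \emph{Tomczak-Jaegermann (1974).} For $p\ge2$ and independent signs $\epsilon_j$, the Schatten norms satisfy $\E\|\sum_j\epsilon_jA_j\|_{S_p}\le C\sqrt p\,(\sum_j\|A_j\|_{S_p}^2)^{1/2}$.

(F3) \emph{The Maurey--Pisier inequality (Pisier, 1986, Theorem 2.2).} Let $f$ be a smooth map with bounded derivative into a finite-dimensional space, and let $\Phi$ be convex. For independent standard Gaussian vectors $g,\xi$,
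\[
\E\Phi(f(g)-\E f)\le\E\Phi\big(\tfrac\pi2\,\mathrm Df(g)\xi\big).
\]

The next claim combines (F1) with Maurey's empirical method, as Krahmer et al.\ do for circulant matrices.

\head{Claim 6 (Chaos over a Convex Hull)}\emph{Let $A_x,A_x'$, $x\in\X$, be linear maps from $\R^L$ to a finite-dimensional complex Hilbert space, with norms at most $\beta$. Let $\Lambda\ge\max(1,\log|\X|)$, and let $\mathcal T$ be a set of vectors $a\in\mathbb C^\X$ with $\|a\|_1\le1$. Suppose that $A_a=\sum_xa_xA_x$ and $A_a'=\sum_xa_xA'_x$ have Hilbert--Schmidt norms at most $h$ on $\mathcal T$. Let $\xi,\xi'$ be independent, both standard Gaussian or both Rademacher. Then each of
\[
\mom{\sup_{a\in\mathcal T}\big|\|A_a\xi\|^2-\|A_a\|_\HS^2\big|},\qquad
\mom{\sup_{a\in\mathcal T}\big|\operatorname{Re}\langle A_a\xi,A_a'\xi'\rangle\big|}
\]
is $\preceq\beta\sqrt\Lambda\,(h+\beta\sqrt\Lambda)$.}
\medskip

\noindent{\bf Proof:} We prove the first bound for any domain dimension $n\le2L$. All maps have rank at most $n$, so $\|A\|\le\|A\|_{S_\ell}\le4\|A\|$. Each $A_a$ is the mean of a random element of $\{\pm2A_x,\pm2\ii A_x:x\in\X\}$. By symmetrization and (F2), the average of $j$ independent copies is within expected distance $C\beta\sqrt{\ell/j}$ of $A_a$. There are at most $(4|\X|)^j$ such averages. Thus, for $\epsilon\le2\beta$, every $\epsilon$-separated subset of $\{A_a:a\in\mathcal T\}$ has log-cardinality at most $C\ell\Lambda\beta^2/\epsilon^2$.

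Let $\mathcal A$ be a maximal $(\beta/n)$-separated subset. Its entropy integral satisfies
\[
\gamma\le C\beta\sqrt{\ell\Lambda}\,\log(2en)\preceq\beta\sqrt\Lambda .
\]
Integrating the tail in (F1) gives the bound on $\mathcal A$. Replacing $A_a$ by its nearest element of $\mathcal A$ changes $\|A_a\xi\|^2-\|A_a\|_\HS^2$ by at most $2\beta^2(\|\xi\|^2/n+1)$, whose $\ell$th moment norm is $\preceq\beta^2$.

For the second bound, apply the first to the two maps $(\xi,\xi')\mapsto A_a\xi\pm A_a'\xi'$ and subtract. Their Hilbert--Schmidt norms are equal and cancel. \qed

\head{Claim 7 (Peeling)}\emph{Let $N$ be a deterministic and $\widehat N$ a random function on a set, both with values in $[0,1]$. Put $Z_\rho=\sup_{N\le\rho}|\widehat N^2-N^2|$. If $\lambda\ge m^{-1/2}$ and $\mom{Z_\rho}\le\lambda\rho$ for all $\rho\ge\lambda$, then $\mom{\sup|\widehat N-N|}\le7\lambda$.}
\medskip

\noindent{\bf Proof:} Let $\rho_j=2^j\lambda$, for $j$ from $0$ to the first index with $\rho_j\ge1$. There are at most $e^\ell$ indices, so $Y=\max_jZ_{\rho_j}/\rho_j$ has $\mom Y\le e\lambda$. Where $N\le\lambda$, we have $|\widehat N-N|\le\sqrt{\lambda Y}\le\lambda+Y$. Where $\rho_{j-1}<N\le\rho_j$, we have $|\widehat N-N|\le Z_{\rho_j}/N\le2Y$. \qed
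\medskip

The following claim is essentially the argument of Rudelson and Vershynin (2008). We include it in the form needed here.

\head{Claim 8 (Independent Frequencies)}\emph{Let $\omega_1,\dots,\omega_L$ be independent, $\hF(z)=\frac1L\sum_ke^{\ii\omega_k\cdot z}$ and $F=\E\hF$. Suppose $\sum_k\Pr[|\omega_k|>\Omega]\le d$ and $\Omega r\le e^{4\ell}$. Then $\mom{\Err_r(\hF,F)}\preceq m^{-1/2}$.}
\medskip

\noindent{\bf Proof:} The number $M$ of indices with $|\omega_k|>\Omega$ is a sum of independent indicators, so $\mom M\le C(d+\ell)$. Move all atoms to a net of mesh $1/(\Omega\sqrt m)$. This changes $\|\nu\|_{\hF}$ by at most $m^{-1/2}+2\sqrt{M/L}$, and $\|\nu\|_F$ by at most $3m^{-1/2}$. It thus suffices to treat measures on the net.

Define $Z_\rho$ as in Claim~7 for these two seminorms, and let $A_x=L^{-1/2}\operatorname{diag}(e^{\ii\omega_k\cdot x})_k$. A product of two independent random signs is a random sign, so symmetrization gives
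\[
\mom{Z_\rho}\le2\mom{\sup_{\|\nu\|_F\le\rho}|\langle A_a\xi,A_a\xi'\rangle|}
\]
for independent Rademacher vectors $\xi,\xi'$. The inner product is real, and $\|A_a\|_\HS=\|\nu\|_{\hF}\le\rho+\sqrt{Z_\rho}$. Apply Claim~6 given the frequencies, with $\beta=L^{-1/2}$ and $\Lambda=6d\ell$. We obtain
\[
\mom{Z_\rho}\preceq m^{-1/2}\big(\rho+\mom{Z_\rho}^{1/2}+m^{-1/2}\big).
\]
Hence $\mom{Z_\rho}\preceq m^{-1/2}\rho+m^{-1}$, and Claim~7 applies. \qed
\medskip

Let $U$ be the $L\times d$ matrix obtained by stacking the $U_b$. Next we split $Ux$ into a flat part and a short part. Splittings of this kind are familiar from fast embeddings (see Dirksen et al., 2024).

\head{Claim 9 (Flattening)}\emph{There is $\kappa\preceq1$ such that, with probability at least $1-e^{-\ell}$, every $x\in\R^d$ has a vector $x^\flat\in\R^L$ with
\[
\|Ux-x^\flat\|\le\kappa|x|,\qquad\|x^\flat\|_\infty\le\kappa|x|/\sqrt d .
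\]}

\noindent{\bf Proof:} Fix the permutations, and let $\xi\in\{\pm1\}^L$ list the diagonals of the $B_b$. For $k=(b,i)$, the map $A_k:\xi\mapsto\sqrt d\,U^\top e_k=B_bH^\top\Pi_b^\top e_i$ is linear and has norm one. Let $w$ be a unit vector with at most $d$ nonzero entries. Then $a=w/\sqrt d$ satisfies $\|a\|_1\le1$, $A_a\xi=U^\top w$ and $\|A_a\|_\HS^2=\E|U^\top w|^2=1$. Claim~6 with $\Lambda=\ell$ and Markov's inequality give $\sup_w|U^\top w|\le\kappa$ with the stated probability.

By duality, any $d$ coordinates of $Ux$ then have Euclidean norm at most $\kappa|x|$. Obtain $x^\flat$ by setting the $d$ coordinates of largest modulus to zero. \qed
\medskip

\emph{From now on we fix a matrix $U$ with this property.} All moments are conditional on $U$.

For $y=(y_1,\dots,y_m)\in\R^L$, let $M_yg=(H\operatorname{diag}(y_b)g_b)_{b\le m}$. Then $v_k\cdot x=(M_{Ux}g)_k$. Define the centered feature vector $f_y(g)\in\mathbb C^L$ by
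\[
f_y(g)_k=L^{-1/2}\big(e^{\ii(M_yg)_k}-e^{-|y_b|^2/2}\big),\qquad k=(b,i).
\]
It has mean zero, and its derivative in $g$ is $\mathrm Df_y(g)=\ii L^{-1/2}\operatorname{diag}(e^{\ii M_yg})M_y$. Since $H/\sqrt d$ is orthogonal, we have $\|M_y\|=\sqrt d\,\|y\|_\infty$ and $\|M_yg\|\le\sqrt d\,\|g\|_\infty\|y\|$. Also, row $k$ of $M_y$ has norm $|y_b|$. These facts give
\begin{align}
\|\mathrm Df_y(g)\|&=m^{-1/2}\|y\|_\infty,\label{eq:op}\\
\|f_y(g)-f_{y'}(g)\|&\le m^{-1/2}(1+\|g\|_\infty)\,\|y-y'\|,\label{eq:lip}\\
\|\mathrm Df_y(g)-\mathrm Df_{y'}(g)\|_\HS&\le m^{-1/2}\big(1+\|g\|_\infty\max_b|y_b|\big)\,\|y-y'\|.\label{eq:dlip}
\end{align}
Let $\mathbf e=L^{-1/2}(1,\dots,1)$, so that $\langle f_{Uz}(g),\mathbf e\rangle=\hK_1(z)-K_1(z)$. Part (a) of the next claim is an analogue of the kernel bound of Cherapanamjeri and Nelson (2022).

\head{Claim 10 (Kernel Bounds)}\emph{For every $r>0$,
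\begin{align*}
\text{\rm(a)}\quad&\mom{\sup_{|z|\le r}|\hK_1(z)-K_1(z)|}\preceq rm^{-1/2},\\
\text{\rm(b)}\quad&\mom{\sup_{1\le|z|\le e^\ell}\big(|\hK_1(z)|-e^{-1/2}\big)_+}\preceq m^{-1/2}.
\end{align*}}

\noindent{\bf Proof:} Let $\X$ consist of at most $e^{6d\ell}$ points of norm at most $r$, and let $w_z\in\mathbb C^L$ be fixed unit vectors. We first show that
\begin{equation}\label{eq:lin}
\mom{\max_{z\in\X}|\langle f_{Uz}(g),w_z\rangle|}\preceq rm^{-1/2}.
\end{equation}
By \eqref{eq:lip}, replacing $Uz$ with $z^\flat$ costs at most $m^{-1/2}(1+\|g\|_\infty)\kappa r$. By \eqref{eq:op}, the function $\langle f_{z^\flat}(g),w_z\rangle$ is $\kappa r/\sqrt L$-Lipschitz in $g$, and it has mean zero. Gaussian concentration and a union bound show that the maximum has moment norm at most $C\kappa r\sqrt{d\ell/L}$. This proves \eqref{eq:lin}.

(a) Take $w_z=\mathbf e$ and a net of mesh $r/\sqrt m$. Since $\|Uz-Uz'\|=\sqrt m\,|z-z'|$, inequality \eqref{eq:lip} extends the bound to the ball.

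(b) The range of $z$ is covered by at most $2\ell$ shells $2^j\le|z|\le2^{j+1}$ with $1\le2^j\le e^\ell$, so it suffices to treat one shell. The function $\hK_1$ is $\|g\|_\infty$-Lipschitz, so we may restrict $z$ to a net of the shell with mesh $m^{-1/2}$. Write $g=\sqrt{1-4^{-j}}\,g^{(1)}+2^{-j}g^{(2)}$ with independent standard Gaussian vectors. Let
\[
w_z=L^{-1/2}\big(\exp(-\ii\sqrt{1-4^{-j}}\,v_k(g^{(1)})\cdot z)\big)_k .
\]
Then
\[
\hK_1(z)=K_1(2^{-j}z)\langle\mathbf e,w_z\rangle+\langle f_{2^{-j}Uz}(g^{(2)}),w_z\rangle .
\]
The first term has modulus at most $e^{-1/2}$. For the second, condition on $g^{(1)}$ and apply \eqref{eq:lin} with $r=2$. \qed

\subsection*{A.3 The recursion}

Fix a radius $0<r\le e^\ell$. For $0<t\le s$ put
\[
\mathcal E(s,t)=\Err_r(K_{s-t}\hK_t,K_s),\qquad u(s,t)=1+\sqrt m\,\mom{\mathcal E(s,t)} .
\]
Trivially $1\le u\le2\sqrt m$.

\head{Claim 11 (Recursion)}\emph{For $0<t\le s\le e^\ell$ and $0<\theta\le1$,
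\[
u(s,t)\le\ell^Ce^{Ctr^2}\,\Gamma\,\sqrt{u(s+2t,2t)},
\]
where
\[
\log\Gamma=\frac\theta2\log m+\frac\theta2\,sr^2\Big[\Big(1+\frac{4t}s\Big)^{1/\theta}-1\Big].
\]}

\noindent{\bf Proof:} Put $\alpha=\sqrt{2t}$. In this proof, $a\preceq_tb$ means $a\le\ell^Ce^{Ctr^2}b$. Note that $\alpha r\le e^{tr^2}$.

(i) \emph{Discretization.} The feature vector of a product kernel is a tensor product of unit vectors. Therefore
\[
\|\delta_x-\delta_y\|_{K_s}\le\sqrt s\,|x-y|,\qquad
\|\delta_x-\delta_y\|_{K_{s-t}\hK_t}\le\sqrt s\,(1+\|g\|_\infty)|x-y|.
\]
At a cost of $(2+\|g\|_\infty)m^{-1/2}$ we may thus restrict to measures on a net $\X$ of the ball with mesh $(sm)^{-1/2}$. For $\rho\ge m^{-1/2}$, let $\mathcal T$ be the deterministic set of measures $\nu=\sum_{x\in\X}a_x\delta_x$ with $\|\nu\|_1\le1$ and $\|\nu\|_{K_s}\le\rho$. We bound
\[
Z_\rho=\sup_{\mathcal T}\big|\|\nu\|_{K_{s-t}\hK_t}^2-\|\nu\|_{K_s}^2\big| .
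\]

(ii) \emph{Decoupling.} Choose unit vectors $\phi(x)$, $x\in\X$, in a finite-dimensional space with $\langle\phi(x),\phi(y)\rangle=K_s(x-y)$. Put
\[
\mu_\nu=\sum_xa_x\phi(x),\qquad W_\nu(g)=\sum_xa_xe^{t|x|^2}f_{\alpha Ux}(g)\otimes\phi(x).
\]
The vector in Claim~4 is $\psi_x=\mathbf e+e^{t|x|^2}f_{\alpha Ux}$. Hence
\[
\|\nu\|_{K_{s-t}\hK_t}^2=\E_{\tilde g}\big\langle\mathbf e\otimes\mu_\nu+W_\nu(g'),\ \mathbf e\otimes\mu_\nu+W_\nu(g'')\big\rangle .
\]
Also $\|\mathbf e\otimes\mu_\nu\|=\|\nu\|_{K_s}$. Taking real parts and using Jensen's inequality, we get
\begin{equation}\label{eq:split}
\mom{Z_\rho}\le2\mom{\sup_{\mathcal T}|\langle W_\nu(g),\mathbf e\otimes\mu_\nu\rangle|}
+\mom{\sup_{\mathcal T}|\operatorname{Re}\langle W_\nu(g'),W_\nu(g'')\rangle|}.
\end{equation}
Since $|\langle\phi(x),\mu_\nu\rangle|\le\rho$, the first supremum is at most $e^{tr^2}\rho\sup_{|z|\le\alpha r}|\hK_1(z)-K_1(z)|$. By Claim~10(a), the first term of \eqref{eq:split} is $\preceq_t\rho\,m^{-1/2}$.

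(iii) \emph{The bilinear term.} Define $W_\nu^\flat$ like $W_\nu$, with $x^\flat$ in place of $Ux$, and put
\[
Y(g)=\sup_{\mathcal T}\|W_\nu(g)-W_\nu^\flat(g)\|,\quad
S(g)=\sup_{\mathcal T}\|W_\nu^\flat(g)\|,\quad
h(g)=\sup_{\mathcal T}\|\mathrm DW_\nu^\flat(g)\|_\HS .
\]
By \eqref{eq:lip} and Claim~9, $\mom Y\preceq_tm^{-1/2}$. By \eqref{eq:op}, we have $\mathrm DW_\nu^\flat(g)=\sum_xa_xA_x(g)$ with
\[
\|A_x(g)\|\le\beta:=e^{tr^2}\alpha\kappa r/\sqrt L\qquad\text{for every }g.
\]
With $\Lambda=6d\ell$, this gives $\beta\sqrt\Lambda\preceq_tm^{-1/2}$.

Each $W_\nu^\flat$ has mean zero, and the suprema over $\mathcal T$ are seminorms of arrays indexed by $\X$ or $\X^2$. So (F3) applies to their $\ell$th powers. Using (F3) once, and then Claim~6 given $g$, we get
\[
\mom S\le\frac\pi2\mom{\sup_{\mathcal T}\|\mathrm DW_\nu^\flat(g)\xi\|}\preceq_t\mom h+m^{-1/2}.
\]
Next use (F3) first in $g'$ and then in $g''$. The conditional mean is zero each time. Claim~6, given $g'$ and $g''$, yields
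\begin{align*}
\mom{\sup_{\mathcal T}|\operatorname{Re}\langle W_\nu^\flat(g'),W_\nu^\flat(g'')\rangle|}
&\le\frac{\pi^2}4\mom{\sup_{\mathcal T}|\operatorname{Re}\langle\mathrm DW_\nu^\flat(g')\xi,\mathrm DW_\nu^\flat(g'')\xi'\rangle|}\\
&\preceq_tm^{-1/2}\big(\mom h+m^{-1/2}\big).
\end{align*}
Passing from $W^\flat$ back to $W$ changes the inner product by at most
\[
Y(g')S(g'')+S(g')Y(g'')+Y(g')Y(g'').
\]
The factors in each product are independent, so their moment norms multiply. Thus \eqref{eq:split} becomes
\begin{equation}\label{eq:zh}
\mom{Z_\rho}\preceq_tm^{-1/2}\big(\rho+\mom h+m^{-1/2}\big).
\end{equation}

(iv) \emph{The derivative is another approximate MMD.} By \eqref{eq:dlip}, replacing $W^\flat$ with $W$ in the definition of $h$ changes $\mom h$ by $\preceq_tm^{-1/2}$. Row $k$ of $M_{Ux}$ has inner product $x\cdot y$ with row $k$ of $M_{Uy}$. Therefore
\[
\|\mathrm DW_\nu(g)\|_\HS^2=\sum_{x,y}a_x\overline{a_y}\,e^{t|x|^2+t|y|^2}\,2t\,(x\cdot y)\,(K_s\hK_{2t})(x-y)=\E_\zeta\|\nu_\zeta\|_{K_s\hK_{2t}}^2,
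\]
where $\zeta$ is standard Gaussian in $\R^d$ and $\nu_\zeta=\sum_xa_xe^{t|x|^2}\alpha(\zeta\cdot x)\delta_x$. By the definition of $\mathcal E$,
\[
\|\nu_\zeta\|_{K_s\hK_{2t}}\le\|\nu_\zeta\|_{K_{s+2t}}+\|\nu_\zeta\|_1\,\mathcal E(s+2t,2t).
\]
Minkowski's inequality gives $(\E_\zeta\|\nu_\zeta\|_1^2)^{1/2}\le e^{tr^2}\alpha r$, and then
\begin{equation}\label{eq:hs}
\|\mathrm DW_\nu(g)\|_\HS\le P+e^{tr^2}\alpha r\,\mathcal E(s+2t,2t),\qquad P^2=\E_\zeta\|\nu_\zeta\|_{K_{s+2t}}^2 .
\end{equation}

(v) \emph{Changing the bandwidth.} Consider
\[
\Psi(\lambda)=\sum_{x,y}a_x\overline{a_y}\,e^{-s|x|^2/2-s|y|^2/2+\lambda s\,x\cdot y}
=\sum_{q\ge0}\frac{(\lambda s)^q}{q!}\Big\|\sum_xa_xe^{-s|x|^2/2}x^{\otimes q}\Big\|^2 .
\]
The first expression shows that $\Psi(1)\le\rho^2$, that $\Psi(\lambda)\le e^{(\lambda-1)sr^2}$ for $\lambda\ge1$, and that $P^2=\frac{2t}s\Psi'(1+\frac{2t}s)$. The second shows that $\Psi$ has nonnegative coefficients. Convexity and then H\"older's inequality give
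\[
P^2\le\Psi\Big(1+\frac{4t}s\Big)\le\Psi(1)^{1-\theta}\,\Psi\Big(\Big(1+\frac{4t}s\Big)^{1/\theta}\Big)^\theta .
\]
As $\rho^{-\theta}\le m^{\theta/2}$, we obtain $P\le\Gamma\rho$.

(vi) \emph{Conclusion.} Write $u'=u(s+2t,2t)$. By \eqref{eq:zh}, \eqref{eq:hs} and (v), there is a number $A=\ell^Ce^{Ctr^2}\ge1$ such that
\[
\mom{Z_\rho}\le A\Gamma m^{-1/2}\rho+Au'/m\qquad\text{for all }\rho\ge m^{-1/2}.
\]
With $\lambda=2A\Gamma\sqrt{u'/m}$, the right side is at most $\lambda\rho$ whenever $\rho\ge\lambda$. Claim~7 and (i) complete the proof. \qed
\medskip

Starting from $(s_0,t_0)$, let $t_j=2^jt_0$ and $s_{j+1}=s_j+2t_j$. Apply Claim~11 $J$ times, with parameters $\theta_j$ and corresponding factors $\Gamma_j$, and finish with $u\le2\sqrt m$. This gives
\begin{equation}\label{eq:iter}
\log u(s_0,t_0)\le C\log\ell+CJt_0r^2+\sum_{j<J}2^{-j}\log\Gamma_j+2^{-J}\log(2\sqrt m).
\end{equation}

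\subsection*{A.4 Proof of Theorem 1}

Rescale so that $\sigma=1$. The set $\M$ lies in a ball of radius $r=D$. We may assume $0<r^2\le\ell$, since otherwise the statement is trivial. We may also assume $\theta\ge1/\ell$. Indeed $m^{1/\ell}\le e$, so the case $\theta=1/\ell$ implies all smaller values.

Put $\vartheta=2\theta/3$. Use \eqref{eq:iter} with $s_0=t_0=1$, $\theta_j=\vartheta$ and $J=\lceil\log_2(1/\vartheta)\rceil\le1/\vartheta$. For $j<J$ we have $t_j\le s_j=2^{j+1}-1\le3\ell\le e^\ell$, and
\[
\log\Gamma_j\le\frac\vartheta2\log m+\vartheta\,2^j5^{1/\vartheta}r^2 .
\]
Since $2^{-J}\le\vartheta$ and $5^{3/2}<12$,
\begin{equation}\label{eq:u11}
\log u(1,1)\le C\log\ell+C\,5^{1/\vartheta}r^2+\tfrac32\vartheta\log m
\le C\log\ell+C\,12^{1/\theta}r^2+\theta\log m .
\end{equation}
This bounds the error of the base frequencies.

It remains to include the rescaling in \eqref{eq:ff}. Let $F=\E[\hF\mid g]$, and let $\mathcal G$ be the $\sigma$-field generated by the directions $g_b/|g_b|$. The vector $v_k/|g_b|$ is $\mathcal G$-measurable, while $|g_b|$ is independent of $\mathcal G$ and has the law of $R_k$. Hence $F=\E[\hK_1\mid\mathcal G]$, and $\|\nu\|_F^2=\E[\|\nu\|_{\hK_1}^2\mid\mathcal G]$. The conditional Minkowski inequality gives
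\[
\Err_r(F,K_1)\le\E[\mathcal E(1,1)^2\mid\mathcal G]^{1/2}.
\]
As $\ell\ge2$, Jensen's inequality yields $\mom{\Err_r(F,K_1)}\le u(1,1)\,m^{-1/2}$.

Given $g$, the frequencies $\omega_k$ are independent, and $\Pr[|\omega_k|>\sqrt L]\le d/L$. Claim~8 with $\Omega=\sqrt L$ gives $\mom{\Err_r(\hF,F)}\preceq m^{-1/2}$. Add the two bounds, insert \eqref{eq:u11}, and apply Markov's inequality. Including the event of Claim~9, the failure probability is at most $2e^{-\ell}\le\delta$. \qed

\subsection*{A.5 Proof of Theorem 2}

Put $\ell_0=\log(em)\le\ell$ and $t=1/Q$. Then $t\le1/(8\ell_0)$ and $Q\le9\ell$. Since $\Err\le1$, we may assume that $m$ exceeds any fixed power of $\ell$.

(i) \emph{The first-order term.} Use \eqref{eq:iter} with
\[
r^2=4\ell_0,\quad s_0=\tfrac12,\quad t_0=t,\quad J=\lceil\log_2\ell_0\rceil,\quad\theta_j=2^j/\ell_0 .
\]
For $j<J$ we have $\theta_j\le1$, $t_j\le\theta_j/8$ and $1/2\le s_j\le1$. Thus $4t_j/(s_j\theta_j)\le1$. Since $e^x-1\le2x$ on $[0,1]$,
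\[
\log\Gamma_j\le\frac{\theta_j}2\log m+4t_jr^2\le3\cdot2^j .
\]
Moreover $tr^2\le1/2$ and $2^{-J}\log(2\sqrt m)\le1$. Therefore $\log u(\frac12,t)\le C\log\ell+CJ+1$, which means $u(\frac12,t)\preceq1$. Claim~5, applied to the kernels $K_{1/2-t}\hK_t$ and $K_{1/2}$, now gives
\begin{equation}\label{eq:first}
\mom{\Err_{\R^d}(K_{1-t}\hK_t,K_1)}\preceq m^{-1/2}.
\end{equation}

(ii) \emph{The remainder.} By \eqref{eq:first}, Claim~10, Markov's inequality and the Gaussian tail bound, the following hold together with probability at least $1-4e^{-\ell}$:
\begin{gather*}
\Err_{\R^d}(K_{1-t}\hK_t,K_1)\preceq m^{-1/2},\qquad\sup_{|z|\le1}|\hK_1(z)-K_1(z)|\preceq m^{-1/2},\\
\sup_{1\le|z|\le e^\ell}|\hK_1(z)|\le0.8,\qquad\|g\|_\infty\le2\sqrt\ell .
\end{gather*}
Fix such a $g$, and recall that $\hK_t(z)=\hK_1(\sqrt t\,z)$. If $\sqrt t\,|z|\le1$, then \eqref{eq:taylor} gives $|\mathcal R(z)|\preceq1/m$. If $1\le\sqrt t\,|z|\le e^\ell$, it gives $|\mathcal R(z)|\le2Q^2(0.8)^Q\le2Q^2/m$.

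Let $\|\nu\|_1\le1$, with support of diameter at most $e^\ell$. Summing \eqref{eq:taylor} against $a_x\overline{a_y}$, we obtain
\[
\big|\|\nu\|_{\hK_t^Q}^2-\|\nu\|_{K_1}^2\big|
\le Q\,\big|\|\nu\|_{K_{1-t}\hK_t}^2-\|\nu\|_{K_1}^2\big|+\sup_{|z|\le e^\ell}|\mathcal R(z)|
\le\lambda\|\nu\|_{K_1}+\lambda^2
\]
for some $\lambda\preceq m^{-1/2}$ that does not depend on $\nu$. Treating the cases $\|\nu\|_{K_1}\ge\lambda$ and $\|\nu\|_{K_1}<\lambda$ separately gives
\begin{equation}\label{eq:gauss}
\big|\|\nu\|_{\hK_t^Q}-\|\nu\|_{K_1}\big|\le2\lambda .
\end{equation}

(iii) \emph{Mixing the scales.} Given $g$, the frequencies \eqref{eq:sum} are independent, with common kernel $F(z)=\E_\tau\hK_t(\tau z)^Q$. Let $\nu$ be supported in $\M$ with $\|\nu\|_1\le1$, and let $\nu^\tau$ be its image under $x\mapsto\tau x$. Then
\[
\|\nu\|_F^2=\E_\tau\|\nu^\tau\|_{\hK_t^Q}^2,\qquad\|\nu\|_K^2=\E_\tau\|\nu^\tau\|_{K_1}^2 .
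\]
When $\tau\le T$, inequality \eqref{eq:gauss} applies to $\nu^\tau$, because $TD\le e^\ell$. The event $\tau>T$ has probability at most $1/m$, and on it the two seminorms differ by at most one. Minkowski's inequality gives $\Err_\M(F,K)\le2\lambda+m^{-1/2}$.

(iv) \emph{Sampling.} If $\tau_k\le T$, then $|\omega_k|\le T\sqrt Q\max_b|g_b|\le\Omega:=2T\sqrt{Qd\ell}$. Since $\Omega D\le e^{4\ell}$, Claim~8 applies with radius $D$. It gives $\Err_\M(\hF,F)\preceq m^{-1/2}$ with conditional probability at least $1-e^{-\ell}$.

Adding (iii) and (iv) yields $\Err_\M(\hF,K)\preceq m^{-1/2}=\sqrt{d/L}$. Including the event of Claim~9, the failure probability is at most $6e^{-\ell}\le\delta$. \qed

\subsection*{A.6 Proof of Claim 3}

Let $q=2^{d+2}$. By comparing volumes, $\M$ contains at least $(8n)^d\ge nq$ points with mutual distances at least $\sqrt{2\log(4n)}$. The kernel value between two of them is at most $1/(4n)$. Hence the kernel matrix of any $2n$ or fewer of them has eigenvalues in $[1/2,3/2]$.

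Form $n$ disjoint groups of $q$ points, and consider samples with one point from each group. A greedy choice gives at least $q^n/(2^nq^{n/2})=2^{dn/2}$ samples, any two of which differ in at least $n/2$ groups. For every such pair, $1/(2n)\le\MMD_{\rm b}^2\le3/n$. Since $\epsilon\le1/(4\sqrt n)$, their images in $\mathbb C^L=\R^{2L}$ have mutual distances between $0.45/\sqrt n$ and $2/\sqrt n$. A second volume comparison gives $2^{dn/2}\le(1+4/0.45)^{2L}\le10^{2L}$, and so $L\ge dn/14$. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Ailon, N., and Chazelle, B. (2009). The fast Johnson--Lindenstrauss transform and approximate nearest neighbors. \emph{SIAM J. Comput.}, 39.
\item Belhadji, A., and Gribonval, R. (2024). Revisiting RIP guarantees for sketching operators on mixture models. \emph{J. Mach. Learn. Res.}, 25.
\item Brugiapaglia, S., Dirksen, S., Jung, H. C., and Rauhut, H. (2021). Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs. \emph{Appl. Comput. Harmon. Anal.}, 53.
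\item Cherapanamjeri, Y., and Nelson, J. (2022). Uniform approximations for randomized Hadamard transforms with applications. \emph{STOC}. arXiv:2203.01599.
\item de la Pe\~na, V. H., and Gin\'e, E. (1999). \emph{Decoupling: From Dependence to Independence}. Springer.
\item Dirksen, S., Mendelson, S., and Stollenwerk, A. (2024). Fast metric embedding into the Hamming cube. \emph{SIAM J. Comput.}, 53.
\item Do Ba, K., Indyk, P., Price, E., and Woodruff, D. P. (2010). Lower bounds for sparse recovery. \emph{SODA}.
\item Dutta, S., and Dutta, K. (2026). Low-dimensional embeddings for Gaussian kernels on manifolds. arXiv:2609.15179.
\item Gretton, A., Borgwardt, K., Rasch, M., Sch\"olkopf, B., and Smola, A. (2012). A kernel two-sample test. \emph{J. Mach. Learn. Res.}, 13.
\item Gribonval, R., Blanchard, G., Keriven, N., and Traonmilin, Y. (2021). Statistical learning guarantees for compressive clustering and compressive mixture modeling. \emph{Math. Stat. Learn.}, 3.
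\item Krahmer, F., Mendelson, S., and Rauhut, H. (2014). Suprema of chaos processes and the restricted isometry property. \emph{Comm. Pure Appl. Math.}, 67.
\item Le, Q., Sarl\'os, T., and Smola, A. (2013). Fastfood: Approximating kernel expansions in loglinear time. \emph{ICML}.
\item Mahabadi, S., Silwal, S., and Wagner, T. (2026). Random Fourier features in near-linear time. arXiv:2610.14751.
\item Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.}, 1206.
\item Rahimi, A., and Recht, B. (2007). Random features for large-scale kernel machines. \emph{NIPS}.
\item Rudelson, M., and Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.}, 61.
\item Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. \emph{Ann. of Math.}, 39.
\item Sriperumbudur, B. K., and Szab\'o, Z. (2015). Optimal rates for random Fourier features. \emph{NIPS}.
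\item Sutherland, D. J., and Schneider, J. (2015). On the error of random Fourier features. \emph{UAI}.
\item Tomczak-Jaegermann, N. (1974). The moduli of smoothness and convexity and the Rademacher averages of trace classes $S_p$. \emph{Studia Math.}, 50.
\item Wagner, T. (2026). New bounds for kernel sums via fast spherical embeddings. arXiv:2605.01263.
\item Zhao, J., and Meng, D. (2015). FastMMD: Ensemble of circular discrepancy for efficient two-sample test. \emph{Neural Computation}, 27. arXiv:1405.2664.
\end{list}

\end{document}
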